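# LOWER BOUNDS FOR KRUSKAL'S STRESS OF RANDOM RANKINGS

Claude

*Autonomous unpublished manuscript*

De Leeuw and Stoop bounded the minimum of stress formula one, for $n$ points in $p$ dimensions, by a number $\kappa(n,p)$, and the minimum of stress formula two by one. We determine how far these bounds can be improved for a uniformly random ranking, when $n\to\infty$ and $p/n$ stays away from one. With probability tending to one the two minima lie within absolute constant factors of $\kappa(n,p)(1-p/n)^{2/3}$ and $(1-p/n)^{7/6}$. The lower bounds cover all configurations and all monotone transformations. They follow from an inequality for the spectral edge of Poisson random trees with bounded weights and bounded variance.

Key words: nonmetric scaling, random rankings, distance geometry, sparse random matrices.

## Introduction

A value of the stress of Kruskal (1964) is usually judged against the value that a random ranking would give. That value has been estimated by simulation, for instance by Klahr (1969), Levine (1978), and De Leeuw and Stoop (1984). The last authors also derived upper bounds by making all disparities equal. We ask how much smaller the stress of a random ranking really is.

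Later theory deals with neighbouring questions. Buja, Logan, Reeds and Shepp (1994) solve the metric problem with equal dissimilarities for fixed $p$ and $n\to\infty$. Damrich and Kobak (2026) allow nearly equal dissimilarities in the plane. A perfect monotone fit always exists in $n-2$ dimensions (Lingoes, 1971), and for almost all rankings it needs a number of dimensions proportional to $n$ (Bilu & Linial, 2005). Arvanitakis, Chatziafratis and Luo (2026) bound the fraction of violated comparisons when the dimension is too small. None of these results gives the rate at which stress falls as $p/n$ grows.

We find this rate for both stress formulas. The upper bound comes from classical scaling and the semicircle law. The lower bound is harder, because a monotone transformation may put all its variation on about $n$ extreme dissimilarities. The disparities then form a sparse weighted random graph. Its limiting spectrum can have atoms and unbounded support, and the semicircle law does not apply. We prove that no such transformation gains more than a constant factor.

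## Basic Notations and Definitions

Let $U_{ij}$, $1\le i<j\le n$, be independent and uniform on $[0,1]$. Their order is the *random ranking* $\Delta$. A symmetric hollow matrix is *monotonic* if its off-diagonal elements are a nondecreasing function of the $U_{ij}$. The function may depend on the whole sample.

For a configuration $X$ of $n$ points in $\mathbb R^p$, with distances $d_{ij}$ and mean distance $a>0$, put
$$\sigma^*=\min_{\hat D\text{ monotonic}}\sum_{i<j}(d_{ij}-\hat d_{ij})^2,\qquad \tau_1^*=\sum_{i<j}d_{ij}^2,\qquad \tau_2^*=\sum_{i<j}(d_{ij}-a)^2 .$$
The stress formulas are $\sigma_1=(\sigma^*/\tau_1^*)^{1/2}$ and $\sigma_2=(\sigma^*/\tau_2^*)^{1/2}$. Their infima over $X$ are $\sigma_1(\Delta,n,p)$ and $\sigma_2(\Delta,n,p)$. The infimum of $(\tau_2^*/\tau_1^*)^{1/2}$ is $\kappa(n,p)$. Theorem 1 of De Leeuw and Stoop gives
$$\kappa(n,p)\,\sigma_2(\Delta,n,p)\le\sigma_1(\Delta,n,p)\le\kappa(n,p),\qquad \sigma_2(\Delta,n,p)\le1. \tag{1}$$

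Call $X$ *standardized* if it is scaled so that $a^2+2\tau_2^*/n=1$. Then
$$\tau_1^*\le n^2/2,\qquad \tau_2^*\le n/2,\qquad d_{ij}\le3. \tag{2}$$
For the last inequality, average $d_{ij}\le d_{ik}+d_{jk}$ over $k$. By Cauchy–Schwarz each row mean is at most $a+(1-a^2)^{1/2}\le\sqrt2$.

We write $\|\cdot\|$ for the Frobenius norm and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Let $E$ and $T$ be the hollow matrices with off-diagonal elements $d_{ij}-a$ and $d_{ij}^2/a^2-1$. Then
$$\lambda_2(E)\le a,\qquad \lambda_k(T)=1\quad(3\le k\le n-p-2). \tag{3}$$
The first statement holds because a matrix of Euclidean distances is negative semidefinite on centred vectors (Schoenberg, 1937). The second holds because $T$ differs from $I-2XX^{\mathsf T}/a^2$ by a matrix of rank at most two.

## Basic Results

*Theorem 1.* There are absolute constants $0<c<C$ with the following property. Fix $\beta_0\in(0,1)$. With probability tending to one as $n\to\infty$, for all $1\le p\le(1-\beta_0)n$,

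a: $\;c(1-p/n)^{2/3}\le\sigma_1(\Delta,n,p)/\kappa(n,p)\le C(1-p/n)^{2/3}$,

b: $\;c(1-p/n)^{7/6}\le\sigma_2(\Delta,n,p)\le C(1-p/n)^{7/6}$.

We derive this from two estimates, again with absolute constants $c_1,C_1>0$.

*Theorem 2.* Fix $\beta\in(0,1)$. With probability tending to one,

a: every standardized configuration with $p\le(1-\beta)n$ has $\sigma^*\ge c_1\beta^{7/3}n$,

b: if $\beta\le1/12$, some configuration with $p\le(1-\beta)n$ has $n\sigma_1^2\le C_1\beta^{7/3}$ and $\sigma_2^2\le C_1\beta^{7/3}$.

*Proof of Theorem 1.* Apply Theorem 2 to the finitely many powers of $1/2$ that are at least $\min(\beta_0/2,1/16)$. If $1-p/n\ge1/16$, then (2) and Theorem 2a bound $\sigma_2(\Delta,n,p)$ below by a constant, and (1) gives the rest.

Suppose $1-p/n<1/16$. By (2) and Theorem 2, both $n\sigma_1(\Delta,n,p)^2$ and $\sigma_2(\Delta,n,p)^2$ are of order $(1-p/n)^{7/3}$. It remains to check that
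$$\frac{n-p-4}{576\,n^2}\le\kappa(n,p)^2\le\frac{2(n-p)}{n(n-1)} .$$
For the upper bound take a regular simplex with $p$ vertices, and double $n-p$ of them. For the lower bound standardize $X$. If $a<1/2$, then $\tau_2^*\ge3n/8$. If $a\ge1/2$, the function $x^2/a^2$ is 24-Lipschitz on $[0,3]$, so (3) gives $n-p-4\le\|T\|^2\le1152\,\tau_2^*$. In both cases (2) completes the proof. □

*Proof of Theorem 2b.* Transform the $U_{ij}$ increasingly into $N(0,1/n)$ variables $W_{ij}$, and add independent $N(0,2/n)$ diagonal elements. The symmetric matrix $W$ is orthogonally invariant. Its eigenvalue distribution converges, with its moments, to the semicircle law on $[-2,2]$. Choose $x$ so that this law gives mass $2\beta$ to $[x,2]$. Then $x\ge1$ and $2-x=O(\beta^{2/3})$.

Let $G$ and $N$ be the positive and negative parts of $I-W/x$, so that $G=I-W/x+N$. With probability tending to one,
$$\operatorname{rank}G\le(1-\beta)n,\qquad \|N\|^2/n\le2\beta(2-x)^2/x^2+o(1).$$
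By invariance $\mathbb EG=gI$, where $1\le g\le2$. Projection on the positive semidefinite cone is 1-Lipschitz. Gaussian concentration therefore puts all elements of $G-gI$ in $[-n^{-1/3},n^{-1/3}]$, with probability tending to one.

Take vectors with Gram matrix $G$, and rescale each to length $1/\sqrt2$. Uniformly in $i\ne j$,
$$d_{ij}=\{1-G_{ij}(G_{ii}G_{jj})^{-1/2}\}^{1/2}=1+\frac{W_{ij}}{2gx}-\frac{N_{ij}}{2g}+o(1)G_{ij}.$$
The first two terms are positive monotonic disparities. Hence $\sigma^*\le\|N\|^2+o(n)=O(\beta^{7/3}n)$. Also $\tau_1^*\sim n^2/2$. Finally, the centred off-diagonal part of $W$ has norm $(1+o(1))\sqrt n$, while $x\|N\|\le0.41\sqrt n$. Thus $\tau_2^*\ge n/400$. □

The rest of the paper proves Theorem 2a. By (3), a good fit requires that the top $\beta n$ eigenvalues of a monotonic matrix nearly coincide. We first show that this cannot happen for the limits of such matrices.

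## An Excursion to Random Trees

Fix $K\ge1$. Call a finite measure $\Pi$ on $(0,K]$ *admissible* if its *variance* $v=\int w^2d\Pi$ is at most $K$. Grow a tree from a root $o$. Each vertex independently receives children, whose edge weights form a Poisson process with intensity $\Pi$.

Let $\nu_o$ be the spectral measure of the weighted adjacency operator at $o$. Its $k$th moment is the sum, over closed walks of length $k$ from $o$, of the products of the weights. It is symmetric. We call $\nu_\Pi=\mathbb E\nu_o$ a *tree law*.

Consider the closed walks of length $2k$ that trace a tree, with vertices numbered in order of first visit. There are at most $(k+1)^{2k}$ of them. If a walk crosses edge $e$ exactly $2k_e$ times, then
$$\int\lambda^{2k}d\nu_\Pi=\sum_{\text{walks}}\prod_e\int w^{2k_e}d\Pi\le\{K(k+1)\}^{2k}. \tag{4}$$
Thus tree laws, their limits, and almost every $\nu_o$ are determined by their moments.

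We use three standard facts.

First, take a symmetric hollow matrix with independent elements distributed as $\xi$, where $\mathbb E\xi=0$, $|\xi|\le K$ and $n\mathbb E\xi^2\le K$. The moments of its expected eigenvalue distribution differ by $O(1/n)$ from those of $\nu_\Pi$, where $\Pi$ is $n$ times the law of $|\xi|$ on $(0,K]$. Indeed, walks using some edge only once contribute zero. Any other walk pattern with $r$ vertices and $r'$ edges contributes $O(n^{r-1-r'})$, so only trees survive. We call this the *moment count* (Zakharevich, 2006).

Second, for $\operatorname{Im}z>0$ define $Y$ by $1/Y=\int(z-\lambda)^{-1}d\nu_o$. The Schur complement formula gives
$$Y=z+\sum_is_i,\qquad s_i=-w_i^2/Y_i. \tag{5}$$
The sum is over the children of the root, the $Y_i$ are independent copies of $Y$, and $\operatorname{Im}s_i>0$. Compare Bordenave and Lelarge (2010).

Third, we use *Mecke's formula* (Last & Penrose, 2017). For a Poisson process $\Xi$ with intensity $\Gamma$,
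$$\mathbb E\sum_{s\in\Xi}f(s,\Xi)=\int\mathbb Ef(s,\Xi\text{ with }s\text{ added})\,d\Gamma(s).$$
Sums over ordered triples of distinct points, written $\sum'$, satisfy the same formula with $\Gamma^3$.

For a probability measure $\nu$ let $q$ be its decreasing quantile function, and put
$$\varepsilon(\beta,\nu)=\int_0^\beta(q(u)-1)^2du .$$

*Theorem 3.* There is $c(K)>0$ such that $\varepsilon(\beta,\nu_\Pi)\ge c(K)\beta^{7/3}$ for all admissible $\Pi$ and all $0<\beta\le1$.

The exponent is best possible, since the semicircle law on $[-1,1]$ is a limit of tree laws. As $\varepsilon$ increases with $\beta$, it suffices to treat $\beta$ below a threshold depending on $K$. We write $\nu$ and $\varepsilon$ for short. If $0<x\le0.4$ and $\varepsilon\le x^2\beta/2$, Chebyshev's inequality and the monotonicity of $q$ give
$$\nu(1-x,1+x)\ge\beta/2,\qquad \int_{\lambda>1+x}\lambda^2d\nu\le2\varepsilon/x^2. \tag{6}$$

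The next two sections prove Theorem 3 for small and for large $v$.

## Results for Small Variance

When $v$ is small, eigenvalues near one come from small subtrees. Two such subtrees sometimes share a vertex, and then they produce a larger eigenvalue.

Given a measurable family of finite rooted weighted trees of bounded depth, call a vertex *marked* if the graph contains a member of the family rooted there.

*Lemma 1.* Suppose every finite weighted tree without marked vertices has largest eigenvalue at most $x$. Then $\nu(x,\infty)\le\mathbb P(o\text{ is marked})$.

*Proof.* On $n$ vertices put independent edges with weight measure $\Pi/n$. Neighbourhoods of fixed radius converge in total variation to those of the tree. The expected eigenvalue distribution tends to $\nu$ by the moment count, since centring changes the matrix by rank one plus $O(1/n)I$.

Fix $k$. Delete the marked vertices, and also those whose $k$-neighbourhood contains a cycle. The expected number of the latter is $o(n)$. In the remaining graph every diagonal element of the $2k$th power of the adjacency matrix is at most $x^{2k}$. By interlacing, for $x'>x$,
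$$\nu(x',\infty)\le\mathbb P(o\text{ is marked})+(x/x')^{2k}.$$
Let $k\to\infty$ and then $x'\downarrow x$. □

*Lemma 2.* There is $v_0=v_0(K)>0$ such that $\varepsilon>\beta^{7/3}$ whenever $v\le v_0$ and $\beta$ is sufficiently small in terms of $K$.

*Proof.* Define
$$M=3(3+K^2),\qquad \gamma=\frac1{256M},\qquad h=\lceil M/\gamma^2\rceil,\qquad v_0=\gamma^2e^{-1-4Mh/\gamma^2}.$$
Put $L=\log(1/\beta)$ and $\ell=2Mh/L$. The *mass* of an edge is $w^2$. An edge is *strong* if its mass is at least $\ell$, and *weak* otherwise.

Suppose $\varepsilon\le\beta^{7/3}$. For fixed $k$ and small $\beta$,
$$\mathbb P\Big\{\int\lambda^{2k}d\nu_o\ge(1+\gamma)^{2k}+1\Big\}\le\int_{|\lambda|>1+\gamma}\lambda^{2k}d\nu\le\beta^{2.3}. \tag{7}$$
The second step uses (4), (6), and Hölder's inequality with exponents $100$ and $100/99$.

*Strong edges are rare.* For $0<y\le K^2$ let $b=\Pi(w^2\ge y)$ and $j=\lceil3/y\rceil\le M/(3y)$. Since $b/j\le v/3\le1$, the root has at least $j$ edges of mass at least $y$ with probability at least $(1-e^{-b/j})^j\ge(b/2j)^j$. By (7) with $k=1$,
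$$\Pi(w^2\ge y)\le2j\beta^{2/j}\le(M/y)e^{-6Ly/M}.$$
Integration by parts gives
$$\Lambda:=\int_{w^2\ge\ell}e^{3Lw^2/M}d\Pi\le2M/\ell=L/h. \tag{8}$$

*The marks.* Mark a vertex $o$ in each of three cases.

(i) Its weak edges have total mass greater than $\gamma^2$.

(ii) It lies in a set of at most $h$ vertices, connected by strong edges, such that the strong edges meeting the set have total mass greater than $M$.

(iii) It lies in a subtree of strong edges, of total mass at most $M$, whose largest eigenvalue is at least $1-5\gamma$ and whose unit Perron vector has $u_o^2\ge1/(16M)$.

We claim that a finite tree without marks has largest eigenvalue at most $1-\gamma$. Root it anywhere. For any subset of its edges, let $A$ be the adjacency matrix and $r_i^2$ the mass joining $i$ to its children. Each vertex has at most one parent, so Cauchy–Schwarz gives, for unit vectors $u$,
$$u^{\mathsf T}Au\le2\Big(\sum_iu_i^2r_i^2\Big)^{1/2}. \tag{9}$$

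By (i) and (9) the weak edges contribute at most $2\gamma$ to the largest eigenvalue. Call a vertex light if the strong edges to its children have total mass at most $\gamma^2$. The strong edges from light vertices to their children also contribute at most $2\gamma$.

Remove both kinds of edges. In each remaining component the vertices with children form a connected set, and each accounts for mass greater than $\gamma^2$. By (ii) there are fewer than $h$ of them, and the component has mass at most $M$. If its largest eigenvalue were at least $1-5\gamma\ge1/2$, then (9) would give a vertex with $u_i^2\ge1/(16M)$, contrary to (iii). The claim follows.

*The probability of a mark.* Chernoff's bound for Poisson sums gives
$$\mathbb P(\mathrm i)\le(ev/\gamma^2)^{\gamma^2/\ell}\le\beta^2 .$$

For (ii), sum $\exp(3L\cdot\text{mass}/M)$ over the eligible sets of $j$ vertices containing the root. They have at most $j!$ shapes, so Mecke's formula bounds the expectation by $j!\,\Lambda^{j-1}e^{j\Lambda}$. Markov's inequality and (8) give
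$$\mathbb P(\mathrm{ii})\le h\,h!\,L^he^{-2L}\le\beta^{3/2}.$$

For (iii), let $\Omega$ be the event that two subtrees witness (iii) at the root and share no other vertex. Join two independent Poisson trees at their roots, and keep each branch at the root with probability $1/2$. The result has the original law. A witness has at most $M/\ell=L/(2h)$ edges. Therefore
$$\mathbb P(\Omega)\ge2^{-L/h}\,\mathbb P(\mathrm{iii})^2\ge\beta^{0.1}\,\mathbb P(\mathrm{iii})^2. \tag{10}$$

On $\Omega$, scale down the weights of each witness so that its largest eigenvalue is $x=1-5\gamma$. This can only decrease the moments at the root. Normalize both Perron vectors to have value one at $o$, and join them into a vector $u$. Then $|u|^2\le32M$, and $u^{\mathsf T}Au=x(|u|^2+1)$ on the union. The union therefore has largest eigenvalue $\lambda\ge x(1+8\gamma)\ge1+2\gamma$.

Its unit Perron vector $y$ satisfies $\lambda\le x(1+y_o^2)$, as we see by splitting the quadratic form over the two witnesses. Hence $y_o^2\ge8\gamma$, and
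$$\int\lambda^{2k}d\nu_o\ge8\gamma(1+2\gamma)^{2k}.$$
For a large $k$ depending only on $\gamma$, (7) now gives $\mathbb P(\Omega)\le\beta^{2.3}$. By (10), $\mathbb P(\mathrm{iii})\le\beta^{1.1}$.

Lemma 1 yields $\nu(1-\gamma,\infty)\le3\beta^{1.1}$. This contradicts (6). □

## Results for Large Variance

We now bound a smoothed count of the eigenvalues above $\operatorname{Re}z$ by a sum over three branches. Cubic estimates of this general kind force square-root singularities of Green functions in the work of Gouëzel and Lalley (2013). We need one that holds inside the spectrum, where the resolvent is not positive.

Let $H(\theta)=\theta-\sin\theta\cos\theta$. Arguments of points in the upper half plane are taken in $(0,\pi)$.

*Lemma 3.* Let $\operatorname{Im}z>0$ and $R>0$. Let $\Omega_R$ be the event that $|Y|\le R$ and all $|s_i|\le R$. Then
$$\int H(\arg(z-\lambda))\,d\nu\ \ge\ \frac1{6R^3}\,\mathbb E\Big[1_{\Omega_R}{\sum}'\operatorname{Im}s_i\,\operatorname{Im}s_j\,\operatorname{Im}s_k\Big].$$

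*Proof.* Let $Y'$ be an independent copy of $Y$. We start from the Bethe formula of statistical mechanics,
$$\int\log(z-\lambda)\,d\nu=\mathbb E\log Y-\frac12\int\mathbb E\log\Big(1-\frac{w^2}{YY'}\Big)d\Pi. \tag{11}$$
The principal logarithm is analytic here, because $YY'\notin[0,\infty)$. To verify (11), put $s=-w^2/Y'$ and differentiate in $z$. By symmetry and Mecke's formula, the subtracted term has derivative
$$\int\mathbb E\frac{\dot s}{Y+s}\,d\Pi=\mathbb E\frac{\sum_i\dot s_i}{Y}=\mathbb E\frac{\dot Y-1}{Y}.$$
Thus both sides have derivative $\mathbb E(1/Y)$, and both are $\log z+o(1)$ as $z\to i\infty$. The bounds $|1/Y|\le1/\operatorname{Im}z$ and $|Y|\le|z|+\sum w_i^2/\operatorname{Im}z$ justify these operations.

*Sharing an edge between its ends.* Put $s'=-w^2/Y$. The imaginary part of the last logarithm in (11) is
$$\phi=\arg(Y+s)-\arg Y=\arg(Y'+s')-\arg Y'.$$
For $0\le t\le1$ and $0<\theta<\pi/2$ define
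$$F_\theta(t)=\tfrac12\{\theta-\arctan((1-2t)\tan\theta)\}=\int_0^t\frac{\sin\theta\cos\theta}{1-4u(1-u)\sin^2\theta}\,du .$$
For $\theta\ge\pi/2$ let $F_\theta(t)$ be $0$ if $t<1/2$, and $\theta$ otherwise. With $\theta=\arg(Y+s)$ and $t=\operatorname{Im}s/\operatorname{Im}(Y+s)$, put
$$\Phi(Y,s)=\min\{F_\theta(t),\,(\theta-\arg Y)_+\}\ge0 .$$
We claim that
$$\phi\le\Phi(Y,s)+\Phi(Y',s'). \tag{12}$$

This is immediate if either minimum equals $\phi_+$. Otherwise we have, at each end, $\theta<\pi/2$ or $t<1/2$. Then
$$Y+\bar s=|Y+s|\{\cos\theta+i(1-2t)\sin\theta\}$$
is nonzero and has an argument $\omega\in(-\pi/2,\pi)$. Moreover $F_\theta(t)\ge(\theta-\omega)/2$, because equality holds for $\theta<\pi/2$, and $\omega\ge\theta$ for $\theta\ge\pi/2$. Define $\theta',\omega'$ in the same way at the other end.

The numbers $(Y+\bar s)/Y$ and $(Y'+\overline{s'})/Y'$ are complex conjugates. So $\omega+\omega'-\arg Y-\arg Y'$ is a multiple of $2\pi$. It is less than $2\pi$, hence at most zero. This gives $\phi\le(\theta-\omega)/2+(\theta'-\omega')/2$, and proves (12).

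Now return to the root in (5), and write
$$\theta=\arg Y,\qquad t_0=\operatorname{Im}z/\operatorname{Im}Y,\qquad t_i=\operatorname{Im}s_i/\operatorname{Im}Y.$$
Sums over $i$ exclude zero, so $t_0+\sum t_i=1$. With $\psi=\arg(z-\lambda)$ we have
$$\int\sin\psi\cos\psi\,d\nu=\operatorname{Im}z\cdot\mathbb E\operatorname{Re}(1/Y)=\mathbb E\,t_0\sin\theta\cos\theta .$$
Hence (11), (12) and Mecke's formula give $\int H(\psi)\,d\nu\ge\mathbb EV$, where
$$V=\theta-t_0\sin\theta\cos\theta-\sum_i\Phi(Y-s_i,s_i).$$

*The contribution of a vertex.* Put $\Sigma=\sum't_it_jt_k$ and $y=\operatorname{Im}Y/R$. It remains to show that $V\ge0$ always, and that $V\ge\Sigma y^3/6$ on $\Omega_R$. On that event $y\le\sin\theta$.

At most one branch has $t_i\ge1/2$. If there is one, call it *dominant*, number it 1, and put $r=1-t_1$. Otherwise put $r=1/2$. Let $m(t)=3t^2-2t^3$. In three independent draws from $(t_0,t_1,\dots)$, outcome $i$ occurs at least twice with probability $m(t_i)$. These events are disjoint, so
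$$\Sigma\le1-\sum_im(t_i). \tag{13}$$
If there is a dominant branch, put $\theta_1=\min\{\theta,\arg(Y-s_1)\}$. Since $\operatorname{Im}(Y-s_1)=r\operatorname{Im}Y$, we then have
$$\Sigma\le m(r)\le3r/2,\qquad\text{and}\qquad \theta_1\ge ry/2\ \text{ on }\Omega_R. \tag{14}$$

Suppose $\theta\ge\pi/2$. Then $V\ge\theta$ if no branch is dominant, and $V\ge\theta_1$ otherwise. By (14) both assertions hold.

Suppose $\theta<\pi/2$. Write $F=F_\theta$ and $S(t)=F(t)-tF'(0)$. Then
$$V\ge S(1)-\sum_iS(t_i),\qquad S(t)+S(1-t)=S(1),\qquad S'=\tfrac23\sin^2\theta\,F'm'.$$
Both $F'$ and $m'$ increase on $[0,1/2]$. Thus $S/m$ increases there, and Chebyshev's integral inequality gives $S(r)/m(r)\ge\frac23\sin^2\theta\,F(r)/r$. If branch 1 is dominant, replace $S(1)-S(t_1)$ by $S(r)$. If no branch is dominant, use $S(1)=2S(1/2)$. In either case (13) gives
$$V\ge\frac{S(r)}{m(r)}\Big(1-\sum_im(t_i)\Big)\ge\frac23\sin^2\theta\,\frac{F(r)}r\,\Sigma\ge0 .$$
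This also proves the assertion on $\Omega_R$ if $F(r)\ge ry/4$.

If $F(r)<ry/4$ on $\Omega_R$, there is a dominant branch, because $F(1/2)=\theta/2$. Convexity of $F$ on $[0,1/2]$ and (14) then give
$$V\ge\theta_1-t_0F'(0)-\sum_{i\ne1}F(t_i)\ge\theta_1-F(r)\ge ry/4\ge\Sigma y/6 . \qquad\square$$

*Proof of Theorem 3.* By Lemma 2 we may assume $v\ge v_0$. Let $\beta\le2^{-27}$, and suppose $\varepsilon\le\delta^3\beta^{7/3}$ with $\delta\le v_0/22000$. We obtain a contradiction when $\delta/v_0$ is a sufficiently small absolute constant.

*Choice of scale.* Put $\eta_0=\delta\beta^{2/3}$. Choose $\eta\ge\eta_0$ to maximize $\eta^{-3/2}\nu[1-\eta,1+\eta]$, and let $b=\nu[1-\eta,1+\eta]$. By (6) with $x=\eta_0$,
$$b\ge\beta/2,\qquad b^2/\eta^3\ge1/(4\delta^3),\qquad \int_{\lambda>1+\eta}\lambda^2d\nu\le2\delta\beta. \tag{15}$$
In particular $\eta\le2\delta\le0.1$.

Take $z=1+2\eta+i\eta$. We have $H\le\pi$ and $H(\psi)\le\psi^3$. For $\lambda<1$ we also have $\arg(z-\lambda)\le\eta/(1-\lambda)$. Splitting $\lambda<1-\eta$ into dyadic intervals and using the maximality in the choice of $\eta$, we find
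$$\int H(\arg(z-\lambda))\,d\nu\le\pi(b+2\delta\beta)+\sum_{j\ge0}8^{-j}2^{3(j+1)/2}b\le9b. \tag{16}$$
The $s_i$ form a Poisson process, whose intensity $\Gamma$ satisfies
$$\int\operatorname{Im}s\,d\Gamma=v\int\frac{\eta}{|z-\lambda|^2}\,d\nu\ge\frac{v_0b}{10\eta}. \tag{17}$$

*Large values are rare.* Put $P=\int_{\lambda>1+\eta}\lambda^2d\nu_o$. We claim that
$$|Y|>16\quad\text{implies}\quad|Y|\le256P/\eta .$$
If $P\ge1/4$, this follows from $|Y|\le|z|+\sum w_i^2/\eta$ and
$$\sum w_i^2=\int\lambda^2d\nu_o\le(1+\eta)^2+2P.$$

If $P<1/4$, then $\nu_o[-1-\eta,1+\eta]\ge1/2$. The real part of $(z-\lambda)^{-1}$ is at least $1/4$ on this interval, and positive to its left. So $\lambda\le1+\eta$ contributes at least $1/8$ to $\operatorname{Re}(1/Y)$. As $|1/Y|<1/16$, the contribution of $\lambda>1+\eta$ has modulus at least $1/16$. Cauchy–Schwarz gives
$$\frac1{256}\le P\int|z-\lambda|^{-2}d\nu_o\le\frac{P}{\eta|Y|},$$
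which proves the claim. By (15),
$$\mathbb E\big[|Y|;\,|Y|>16\big]\le512\,\delta\beta/\eta,\qquad \mathbb P(|Y|>16)\le32\beta^{1/3}\le1/16. \tag{18}$$

For $f\ge0$ supported on $|s|>32$, Mecke's formula now gives
$$\mathbb E\Big[\sum_if(s_i);\,|Y|>16\Big]\ge\frac{15}{16}\int f\,d\Gamma. \tag{19}$$
Take $f=\operatorname{Im}s$ on this set. By (18) its integral is at most $1100\,\delta b/\eta$. Then (17) gives
$$\int_{|s|\le32}\operatorname{Im}s\,d\Gamma\ge\frac{v_0b}{20\eta}.$$

Next take $f=1$ on the same set, and write $\mu=\Gamma(|s|>32)$. By Cauchy–Schwarz the left side of (19) is at most $\{(\mu+\mu^2)/16\}^{1/2}$. Hence $\mu<0.08$. So with probability at least $1/2$ we have $|Y|\le16$ and all $|s_i|\le32$.

*Three branches.* If we add three points of modulus at most 32 to such an outcome, we obtain an outcome in $\Omega_{112}$. Lemma 3, Mecke's formula and (16) give
$$9b\ge\frac1{12\cdot112^3}\Big(\frac{v_0b}{20\eta}\Big)^3 .$$
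Thus $b^2/\eta^3$ is at most an absolute constant times $v_0^{-3}$. For small $\delta/v_0$ this contradicts (15). □

## Results for Arbitrary Disparities

The disparities are chosen after the ranking is seen. We therefore need convergence to tree laws for all monotonic matrices at once.

Let $\mathcal A_n$ be the set of monotonic matrices $A$ whose elements sum to zero, with $|A_{ij}|\le600$ and $\|A\|^2\le600n$. From now on $K=601$.

*Lemma 4.* There are events $\mathcal E_n$, with probability tending to one, that have the following property. For infinitely many $n$, choose any outcome in $\mathcal E_n$ and any $A_n\in\mathcal A_n$. Then along a subsequence the eigenvalue distribution of $A_n$ converges weakly to a law $\nu$, and $\|A_n\|^2/n\to\int\lambda^2d\nu$. The law $\nu$ is a limit of tree laws, weakly and in all moments.

*Proof.* Consider the nondecreasing step functions $g$ on $[0,1]$ with values in $n^{-2/3}\mathbb Z\cap[-600,600]$ and jumps at multiples of $n^{-5}$. There are $\exp\{O(n^{2/3}\log n)\}$ of them. Let $A_g$ be the hollow matrix with elements $g(U_{ij})$. For each $g$ the following statements hold outside an event of probability $\exp(-c'n^{4/5})$, with $c'>0$ absolute.

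1. The eigenvalue distribution function of $A_g$ is uniformly within $n^{-1/10}$ of its expectation.
2. $\big|\,\|A_g\|^2/n-(n-1)\int g^2\big|\le n^{-1/10}(1+n\int g^2)$.
3. If $n\int g^2\le601$, the mean of the $g(U_{ij})$ is within $n^{-2/3}$ of $\int g$.

The last two follow from Bernstein's inequality. For the first, changing one row of the upper triangle changes the distribution function by at most $2/n$. Apply the bounded differences inequality to its values and left limits at $O(n^{1/10})$ quantiles of the expected distribution.

Let $\mathcal E_n$ be the event that these statements hold for all $g$, and that no two $U_{ij}$ fall in the same grid interval. Its probability tends to one.

On $\mathcal E_n$, rounding the elements of $A_n$ towards zero gives some $A_{g_n}$ with $\|A_n-A_{g_n}\|^2\le n^{2/3}$. This does not affect limits of eigenvalue distributions. Statements 2 and 3 give
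$$n\int g_n^2=\|A_n\|^2/n+o(1),\qquad \Big|\int g_n\Big|\le2n^{-2/3}.$$
Centring $g_n$ changes the matrix by rank one plus $o(1)I$, and changes $n\int g_n^2$ by $o(1)$. Choose a subsequence along which all moments of the associated tree laws converge. The moment count, (4) and statement 1 finish the proof. □

*Proof of Theorem 2a.* It suffices to show that $\liminf\sigma^*/n\ge2c_1\beta^{7/3}$ along every sequence of outcomes in $\mathcal E_n$ and standardized configurations with $p\le(1-\beta)n$. We may pass to subsequences, and we may assume $\sigma^*\le n/100$.

The optimal disparities are block averages of the distances. They therefore lie in $[0,3]$, have mean $a$, and satisfy
$$\sum_{i<j}(\hat d_{ij}-a)^2=\tau_2^*-\sigma^*. \tag{20}$$

Suppose first that $a<1/2$ along the sequence. The hollow matrix $A$ with elements $\hat d_{ij}-a$ belongs to $\mathcal A_n$. Its limit law from Lemma 4 is symmetric. It has second moment at least $0.73$ by (20), and bounded fourth moment by (4). The Paley–Zygmund inequality gives $\nu(0.6,\infty)\ge c_2$ for an absolute $c_2>0$. Since $\lambda_2(E)\le0.5$ by (3), the Hoffman–Wielandt inequality yields
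$$2\sigma^*=\|A-E\|^2\ge\sum_k\{\lambda_k(A)-\lambda_k(E)\}^2\ge(0.01\,c_2-o(1))\,n .$$

Suppose next that $a\ge1/2$. Let $B$ be the hollow matrix with elements $\hat d_{ij}^2/a^2-1$. Then
$$\|B\|^2\le576\,n,\qquad \|B-T\|^2\le1152\,\sigma^* .$$
Subtracting the off-diagonal mean, which is $O(n^{-1/2})$, gives a member of $\mathcal A_n$ with the same limit law $\nu$. Convergence of the tree laws in Lemma 4 implies convergence of their quantile functions in $L^2$, so Theorem 3 applies to $\nu$. By (3), Hoffman–Wielandt and Fatou's lemma,
$$\liminf\frac{1152\,\sigma^*}n\ \ge\ \liminf\frac1n\sum_{k=3}^{n-p-2}\{\lambda_k(B)-1\}^2\ \ge\ \varepsilon(\beta,\nu)\ \ge\ c(601)\,\beta^{7/3}.$$
Both cases give the assertion for a small absolute $c_1$. □

## Conclusion

For almost all rankings, with $p/n$ bounded away from one, the bounds of De Leeuw and Stoop can be improved by factors of order $(1-p/n)^{2/3}$ and $(1-p/n)^{7/6}$, and by no more. When $p/n$ is close to one, classical scaling of normal scores with an additive constant, followed by projection on a sphere, already attains these orders.

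The results also compare the two formulas. For $15n/16\le p\le(1-\beta_0)n$ the ratio of their minima is of order $n^{-1/2}$. This exceeds the lower bound $\kappa(n,p)$ in (1) by a factor of order $(1-p/n)^{-1/2}$.

Our lower constants are very small, so the theorem does not replace Monte Carlo tables. For fixed $p$ it says only that the upper bounds in (1) have the right order. We have not shown that $\sigma_2(\Delta,n,p)$ has a limit when $p/n$ does, and the range $n-p=o(n)$ is not covered.
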